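\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathbb{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}

\begin{document}
\title{A short derivation of the optimality system for the Navier-Stokes-$\alpha$ model and of its limit as $\alpha\to0$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the results of Mallea-Zepeda, Ortega-Torres and Villamizar-Roa on the distributed control of the Navier-Stokes-$\alpha$ equations in a bounded three-dimensional $C^2$ domain, with solenoidal $H^1_0$ initial velocity. Optimal solutions exist if the controls are bounded or penalized, and every local optimum satisfies a first-order optimality system. The proof rests on one bilinear estimate, uniform in $\alpha$, which turns the adjoint equation into a Stokes system with a lower-order term. It needs neither a Lagrange multiplier theorem nor a derivative of the control-to-state map. For velocity tracking, the optimality systems converge along a subsequence to that of the Navier-Stokes equations as $\alpha\to0$, provided the states and controls stay bounded in $L^8(0,T;L^4)\times L^2$. The weak convergence of the adjoint states in the class of strong solutions, asserted in the original paper, holds exactly when the final target is in $H^1_0$ or has zero weight.

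\noindent\textbf{Keywords:} Navier-Stokes-$\alpha$ model, distributed control, adjoint system.

\noindent\textbf{AMS Subject Classifications (2020):} 49J20, 49K20, 76D55, 35Q30.
\end{abstract}

\section{Introduction}
The Navier-Stokes-$\alpha$ model (NS-$\alpha$) \cite{CFHOTW,FHT,MS} describes a viscous incompressible flow averaged over a length $\alpha>0$. In a cylinder $Q=\Omega\times(0,T)$, with $\Omega\subset\mathbb{R}^3$, it reads
\begin{equation}\label{nsa}
\left\{
\begin{array}{rcl}
\Delta_\alpha u_t+\nu\Delta_\alpha Au+u\cdot\nabla\Delta_\alpha u+(\nabla u)^*\Delta_\alpha u+\nabla p&=&f\ \mbox{ in }Q,\\
{\rm div}\,u&=&0\ \mbox{ in }Q,\\
u=Au&=&0\ \mbox{ on }\partial\Omega\times(0,T),\\
u(0)&=&u_0\ \mbox{ in }\Omega.
\end{array}
\right.
\end{equation}
Here $\Delta_\alpha=I-\alpha^2\Delta$, $A$ is the Stokes operator, $\nu>0$ is the viscosity, and $((\nabla u)^*v)_j=\sum_iv_i\partial_ju_i$. The value $\alpha=0$, without the condition on $Au$, gives the Navier-Stokes equations.

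Continuing \cite{VO}, Mallea-Zepeda, Ortega-Torres and Villamizar-Roa \cite{MOV} take $f$ as a control in a closed convex set and minimize
\begin{equation}\label{J}
J(u,f)=\frac{\gamma_u}{2}\int_0^T\|A(u-u_d)\|^2dt+\frac{\gamma_T}{2}\|u(T)-u_T\|^2+\frac{\gamma_f}{2}\int_0^T\|f\|^2dt,
\end{equation}
where $\|\cdot\|$ is the norm of $L^2(\Omega)$. They also consider the functional
\begin{equation}\label{J0}
J_0(u,f)=\frac{\gamma_u}{2}\int_0^T\|u-u_d\|_{L^4}^8dt+\frac{\gamma_T}{2}\|u(T)-u_T\|^2+\frac{\gamma_f}{2}\int_0^T\|f\|^2dt,
\end{equation}
used by Casas and Chrysafinos \cite{CC} for the Navier-Stokes equations. They prove that optimal solutions exist, derive an optimality system and, for $J_0$, let $\alpha\to0$ in the adjoint equation.

In \cite{MOV} the multiplier comes from the theorem of Zowe and Kurcyusz \cite{ZK}, which requires solving the linearized equation. The adjoint system is then recovered by a term-by-term study of the adjoint operator, and the limit $\alpha\to0$ needs a further set of estimates. Later work on the control of (\ref{nsa}) includes \cite{AS,G}. In \cite{G}, for smoother domains and data, the control-to-state map is differentiated, the adjoint state is defined by transposition, and its regularity is proved afterwards.

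Our proof replaces these steps by one inequality. After applying $(I+\alpha^2A)^{-1}$, system (\ref{nsa}) has a nonlinearity $N(u,u)$, and we show that
\[
\|N(u,v)\|+\|N(v,u)\|\le C\|Au\|\,\|\nabla v\|,\qquad C\mbox{ independent of }\alpha\ge0.
\]
The difference of two states and the adjoint state then both solve a Stokes system with a lower-order term. So one elementary linear lemma gives the Lipschitz dependence of the state, the existence and regularity of the adjoint state, and its bounds as $\alpha\to0$. The optimality condition follows from an integration by parts.

Several ingredients are borrowed. The filtered form of the equation is standard; see \cite{MS}, and \cite{GR} for estimates uniform in $\alpha$ in planar domains. Writing the nonlinearity with a Lie bracket reflects the Euler-Poincar\'e structure of the model \cite{HMR}. The idea of differentiating a cost using only Lipschitz continuity of the state appears in Ito, Kunisch and Peichl \cite{IKP}. Lemma \ref{serrin} adapts the classical estimate for the Navier-Stokes equations under a Serrin condition.

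Our statements differ from the printed ones of \cite{MOV} in three respects.
\begin{itemize}
\item We correct a sign in the adjoint operator and the formula for the derivative of $J_0$ (Remark \ref{form}).
\item The limit in \cite[Section 5]{MOV} is taken with the state held fixed. Theorem \ref{adjlimit} contains that case. Theorem \ref{syslimit} lets the optimal pairs vary with $\alpha$, assuming that they are bounded in $L^8(0,T;L^4)\times L^2(Q)$, which is necessary for its conclusion.
\item It is asserted in \cite[Section 5]{MOV} that the adjoint states $\lambda$ converge weakly in $L^2(0,T;H^1)$, and that $\lambda_t$ and $A\lambda$ converge weakly in $L^2(Q)$. We prove the first assertion for every solenoidal $L^2$ target $u_T$. The second is false in that generality: it holds if and only if $\gamma_Tu_T\in H^1_0$.
\end{itemize}

Section 2 contains the bilinear estimate, the linear lemma and the solution of (\ref{nsa}). Sections 3 and 4 treat existence and optimality conditions, and Section 5 treats the limit $\alpha\to0$. No result of \cite{MOV} is used.

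\section{Preliminaries}
Let $\Omega\subset\mathbb{R}^3$ be a bounded domain of class $C^2$ and let $0<T<\infty$. We write $H$ and $V$ for the closures in $L^2$ and $H^1_0$ of the solenoidal test fields, and $P$ for the orthogonal projection of $L^2$ onto $H$. The Stokes operator $A=-P\Delta$ has domain $D(A)=H^2\cap V$. The norms of $V$ and $D(A)$ are $\|\nabla u\|$ and $\|Au\|$, the latter being equivalent to the $H^2$ norm. We fix an orthonormal basis $\{e_j\}$ of $H$ with $Ae_j=\mu_je_j$; see \cite{T} for these facts. We abbreviate $L^p(0,T;X)$ to $L^p(X)$. The letter $C$ denotes constants that depend only on $\Omega$ and $\nu$.

The state space is
\[
\W=\{u\in L^2(D(A)):u_t\in L^2(H)\},\qquad
\|u\|_\W=\|u\|_{L^2(D(A))}+\|u_t\|_{L^2(H)}+\|u\|_{L^\infty(V)}.
\]
It is reflexive and embeds in $C([0,T];V)$, and $\frac{d}{dt}(\nabla u,\nabla v)=(u_t,Av)+(v_t,Au)$ for $u,v\in\W$. We use the Aubin-Lions-Simon lemma \cite[Corollary 4]{S}: if $X_0\subset X\subset X_1$ are Banach spaces and the first embedding is compact, then a bounded set of $L^2(X_0)$ whose time derivatives are bounded in $L^1(X_1)$ is relatively compact in $L^2(X)$. In particular, $\W$ embeds compactly in $L^2(V)$.

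For $\alpha\ge0$ put $M=I+\alpha^2A$ and $R=M^{-1}P$. We add the index $\alpha$ to operators when it varies. For $w\in D(A)$,
\begin{equation}\label{M}
\|Mw\|^2=\|w\|^2+2\alpha^2\|\nabla w\|^2+\alpha^4\|Aw\|^2.
\end{equation}
Let $[w,u]=w\cdot\nabla u-u\cdot\nabla w$. The embeddings $H^2\subset L^\infty\cap W^{1,4}$ and $H^1\subset L^4$ give, for $u,w\in D(A)$ and $v\in V$,
\begin{equation}\label{prod}
\big\||u||\nabla v|\big\|+\big\||v||\nabla u|\big\|\le C\|Au\|\|\nabla v\|,\qquad
\|\nabla[w,u]\|\le C\|Aw\|\|Au\|.
\end{equation}
Moreover $[w,u]$ is divergence free and vanishes on $\partial\Omega$, so $[w,u]\in V$. The nonlinear term of (\ref{nsa}) is $B(u,u)$, where $B(u,v)=u\cdot\nabla\Delta_\alpha v+(\nabla u)^*\Delta_\alpha v$ acts on $w\in D(A)$ by
\[
\langle B(u,v),w\rangle=(\Delta_\alpha v,[w,u])=(Mv,[w,u]).
\]
The following definition is that of \cite{MOV}.

\begin{definition}
Let $u_0\in V$ and $f\in L^2(Q)$. A weak solution of (\ref{nsa}) is a field $u\in\W$ such that $u(0)=u_0$ and, for almost every $t$,
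\[
(u_t+\nu Au,Mw)+\langle B(u,u),w\rangle=(f,w)\qquad\forall w\in D(A).
\]
\end{definition}

\begin{lemma}\label{key}
Let $\alpha\ge0$. For $u,v\in D(A)$ there is a unique $N(u,v)\in H$ such that
\begin{equation}\label{N}
(N(u,v),Mw)=(Mv,[w,u])\qquad\forall w\in D(A).
\end{equation}
Moreover,
\begin{equation}\label{est}
\|N(u,v)\|+\|N(v,u)\|+\|[u,v]\|\le C\|Au\|\|\nabla v\|.
\end{equation}
Hence the three bilinear maps in (\ref{est}) extend continuously from $D(A)\times V$ to $H$.
\end{lemma}
\begin{proof}
An integration by parts gives
\begin{equation}\label{split}
(Mv,[w,u])=(u\cdot\nabla v+(\nabla u)^*v,w)+\alpha^2(Av,[w,u]).
\end{equation}
Let $m=\min\{\|Au\|\|\nabla v\|,\|\nabla u\|\|Av\|\}$. By (\ref{prod}), the first term is at most $Cm\|w\|$ in absolute value. Since $(Av,[w,u])=(\nabla v,\nabla[w,u])$, each of the two inequalities in (\ref{prod}) applies to the second term, and together they bound it by $Cm\alpha^2\|Aw\|$. By (\ref{M}), the sum is bounded by $Cm\|Mw\|$. As $M(D(A))$ is dense in $H$, the Riesz theorem gives $N(u,v)$, with $\|N(u,v)\|\le Cm$. The bound for $[u,v]$ is in (\ref{prod}).
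\end{proof}

Since $(f,w)=(Rf,Mw)$, a field $u\in\W$ is a weak solution if and only if
\begin{equation}\label{state}
u_t+\nu Au+N(u,u)=Rf,\qquad u(0)=u_0.
\end{equation}
By (\ref{split}), $N_0(u,v)=P(u\cdot\nabla v+(\nabla u)^*v)$, so $N_0(u,u)=P(u\cdot\nabla u)$. Thus for $\alpha=0$ the solutions of (\ref{state}) in $\W$ are the strong solutions of the Navier-Stokes equations.

\begin{lemma}\label{linear}
Let $K\in L^2(\mathcal{L}(V,H))$ have norm at most $\kappa$, and let $g\in L^2(H)$ and $w_0\in V$. The problem
\[
w_t+\nu Aw+K(t)w=g,\qquad w(0)=w_0
\]
has a unique solution $w\in\W$. With $C_\kappa$ depending only on $\Omega$, $\nu$ and $\kappa$,
\begin{align}
\|w\|_\W&\le C_\kappa\big(\|\nabla w_0\|+\|g\|_{L^2(H)}\big),\label{lin1}\\
\|w\|_{L^\infty(H)}+\|w\|_{L^2(V)}&\le C_\kappa\big(\|w_0\|+\|g\|_{L^2(H)}\big).\label{lin2}
\end{align}
\end{lemma}
\begin{proof}
Let $k(t)$ be the norm of $K(t)$. Testing with $Aw$ and with $w$, and using the Young and Poincar\'e inequalities, we get
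\begin{align*}
\tfrac{d}{dt}\|\nabla w\|^2+\nu\|Aw\|^2&\le C(k^2\|\nabla w\|^2+\|g\|^2),\\
\tfrac{d}{dt}\|w\|^2+\nu\|\nabla w\|^2&\le C(k^2\|w\|^2+\|g\|^2).
\end{align*}
Gronwall's lemma, and the equation itself for $w_t$, give (\ref{lin1}) and (\ref{lin2}), and hence uniqueness. The Galerkin approximations in the basis $\{e_j\}$ obey the same bounds. By linearity, any of their weak limits in $\W$ is a solution.
\end{proof}

\begin{lemma}\label{weak}
If $\alpha_n\to\alpha\ge0$, $u_n\rightharpoonup u$ in $\W$ and $f_n\rightharpoonup f$ in $L^2(Q)$, then $N_{\alpha_n}(u_n,u_n)\rightharpoonup N_\alpha(u,u)$ and $R_{\alpha_n}f_n\rightharpoonup R_\alpha f$ in $L^2(H)$. In particular, (\ref{state}) is preserved under such limits.
\end{lemma}
\begin{proof}
Both sequences are bounded in $L^2(H)$, by (\ref{est}) and (\ref{M}). So it suffices to test with $\theta(t)e_j$, where $\theta\in L^\infty(0,T)$. We have
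\begin{equation}\label{modes}
R_\alpha e_j=\frac{e_j}{1+\alpha^2\mu_j},\qquad
(N_\alpha(v,u),e_j)=\frac{(M_\alpha u,[e_j,v])}{1+\alpha^2\mu_j}\quad(v\in V,\ u\in D(A)).
\end{equation}
Now $M_{\alpha_n}u_n\rightharpoonup M_\alpha u$ in $L^2(H)$, while $[e_j,u_n]\to[e_j,u]$ strongly in $L^2(H)$ because $u_n\to u$ in $L^2(V)$.
\end{proof}

\begin{theorem}\label{wp}
Let $\alpha>0$ and $u_0\in V$. For each $f\in L^2(Q)$, system (\ref{nsa}) has a unique weak solution $u$. The map $f\mapsto u\in\W$ is bounded and Lipschitz on bounded subsets of $L^2(Q)$.
\end{theorem}
\begin{proof}
Test the Galerkin approximations of (\ref{state}) in the basis $\{e_j\}$ with $Mu$. Since $[u,u]=0$,
\[
\tfrac12\tfrac{d}{dt}\big(\|u\|^2+\alpha^2\|\nabla u\|^2\big)+\nu\big(\|\nabla u\|^2+\alpha^2\|Au\|^2\big)=(f,u).
\]
So the approximations are global and bounded in $L^\infty(V)\cap L^2(D(A))$, and then in $\W$ by (\ref{est}), uniformly for bounded $f$. By Lemma \ref{weak}, a weak limit solves (\ref{state}). If $u_1,u_2$ are solutions with forces $f_1,f_2$, then $w=u_1-u_2$ satisfies
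\[
w_t+\nu Aw+N(u_1,w)+N(w,u_2)=R(f_1-f_2),\qquad w(0)=0.
\]
Uniqueness and the Lipschitz bound follow from (\ref{est}) and (\ref{lin1}).
\end{proof}

\section{The control problem: Existence of optimal solutions}
From now on $u_0\in V$, $u_T\in H$, $\gamma_u,\gamma_T,\gamma_f\ge0$, and $\U\subset L^2(Q)$ is nonempty, closed and convex. The symbol $\J$ stands for either $J$ or $J_0$. We assume $u_d\in L^2(D(A))$ for $J$, and $u_d\in L^{14}(L^6)$ for $J_0$. Both assumptions allow the targets $u_d\in D(A)$ of \cite{MOV}. For $\alpha>0$ the problem is
\begin{equation}\label{P}
\mbox{minimize }\J\mbox{ over }\mathcal{S}_{ad}=\{(u,f)\in\W\times\U:(\ref{state})\mbox{ holds}\}.
\end{equation}
A global optimal solution minimizes $\J$ on $\mathcal{S}_{ad}$. A local one minimizes it on a neighborhood in $\mathcal{S}_{ad}$, for the norm of $\W\times L^2(Q)$. On this space $\J$ is a convex continuous polynomial, so it is weakly lower semicontinuous and Fr\'echet differentiable.

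The next result is \cite[Theorems 2 and 5]{MOV}, and its proof is the usual one.

\begin{theorem}\label{exist}
Let $\alpha>0$. If $\gamma_f>0$ or $\U$ is bounded, then (\ref{P}) has a global optimal solution.
\end{theorem}
\begin{proof}
Along a minimizing sequence the controls are bounded in $L^2(Q)$, so the states are bounded in $\W$ by Theorem \ref{wp}. A weak limit point belongs to $\mathcal{S}_{ad}$, by Lemma \ref{weak} and because $\U$ is weakly closed. It is optimal by lower semicontinuity.
\end{proof}

\section{First-order optimality conditions}
Let $\alpha>0$. The derivative of the cost can be written as
\[
\J'(u,f)[w,z]=\int_0^T(g(u),Mw)\,dt+\gamma_T(u(T)-u_T,w(T))+\gamma_f\int_0^T(f,z)\,dt,
\]
where $g(u)=\gamma_uARA(u-u_d)$ for $J$, and $g(u)=Rh(u)$ for $J_0$, with
\begin{equation}\label{h}
h(u)=4\gamma_u\|u-u_d\|_{L^4}^4|u-u_d|^2(u-u_d).
\end{equation}
In both cases $g(u)\in L^2(H)$, since $AR$ is bounded on $H$ and $\|h(u)\|\le C\gamma_u\|u-u_d\|_{L^6}^7$. For $u\in\W$ we introduce the adjoint system
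\begin{equation}\label{adj}
\left\{
\begin{array}{rcl}
-\lambda_t+\nu A\lambda+[\lambda,u]-N(\lambda,u)&=&g(u),\\
\lambda(T)&=&\gamma_TR(u(T)-u_T),
\end{array}
\right.
\end{equation}
and the notation $Lw=w_t+\nu Aw+N(u,w)+N(w,u)$.

\begin{lemma}\label{green}
For every $u\in\W$, system (\ref{adj}) has a unique solution $\lambda\in\W$. With $\eta=M\lambda(0)\in V'$, for all $w\in\W$ and $f,z\in L^2(Q)$,
\begin{equation}\label{id}
\J'(u,f)[w,z]=\int_0^T(Lw,M\lambda)\,dt+\langle\eta,w(0)\rangle+\gamma_f\int_0^T(f,z)\,dt.
\end{equation}
\end{lemma}
\begin{proof}
The final datum lies in $D(A)$. By (\ref{est}), Lemma \ref{linear} applies after reversing time, and it gives $\lambda$. By (\ref{N}) and the antisymmetry of the bracket,
\[
(N(u,w)+N(w,u),M\lambda)=(Mw,[\lambda,u])-(Mu,[w,\lambda])=([\lambda,u]-N(\lambda,u),Mw).
\]
Also $(Aw,M\lambda)=(A\lambda,Mw)$ and $(w_t,M\lambda)=\frac{d}{dt}\langle M\lambda,w\rangle-(\lambda_t,Mw)$. Adding these identities, we obtain
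\[
(Lw,M\lambda)=(g(u),Mw)+\tfrac{d}{dt}\langle M\lambda,w\rangle.
\]
Integration over $(0,T)$ gives (\ref{id}).
\end{proof}

We can now prove \cite[Theorem 4, Corollary 1 and Theorem 6]{MOV}.

\begin{theorem}\label{opt}
Let $\alpha>0$ and let $(\hat u,\hat f)$ be a local optimal solution of (\ref{P}). Let $(\lambda,\eta)\in\W\times V'$ be given by Lemma \ref{green} with $u=\hat u$. Then
\begin{equation}\label{vi}
\int_0^T(\gamma_f\hat f+\lambda,f-\hat f)\,dt\ge0\qquad\forall f\in\U.
\end{equation}
Moreover, $(\lambda,\eta)$ is a Lagrange multiplier: for all $w\in\W$ and $z=\theta(f-\hat f)$, with $\theta\ge0$ and $f\in\U$,
\begin{equation}\label{mult}
\J'(\hat u,\hat f)[w,z]-\int_0^T\langle\Delta_\alpha w_t+\nu\Delta_\alpha Aw+B(\hat u,w)+B(w,\hat u)-z,\lambda\rangle\,dt-\langle\eta,w(0)\rangle\ge0.
\end{equation}
\end{theorem}
\begin{proof}
Let $f\in\U$ and $z=f-\hat f$. For $0<s\le1$, let $\hat u+w$ be the state of the control $\hat f+sz\in\U$. Theorem \ref{wp} gives $\|w\|_\W=O(s)$. Subtracting the two state equations,
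\[
Lw=sRz-N(w,w),\qquad w(0)=0,
\]
and $\|N(w,w)\|_{L^2(H)}=O(s^2)$ by (\ref{est}). For small $s$, optimality and (\ref{id}) therefore yield
\[
0\le\J(\hat u+w,\hat f+sz)-\J(\hat u,\hat f)=\J'(\hat u,\hat f)[w,sz]+o(s)
=s\int_0^T(\gamma_f\hat f+\lambda,z)\,dt+o(s).
\]
This proves (\ref{vi}). The integrand in (\ref{mult}) is $(Lw,M\lambda)-(z,\lambda)$. So, by (\ref{id}), the left side of (\ref{mult}) equals $\int_0^T(\gamma_f\hat f+\lambda,z)\,dt$, which is nonnegative by (\ref{vi}).
\end{proof}

Relations (\ref{state}), (\ref{adj}) and (\ref{vi}) form the optimality system. If $\gamma_f>0$, then (\ref{vi}) says that $\hat f$ is the projection of $-\lambda/\gamma_f$ onto $\U$.

\begin{remark}\label{form}
Testing (\ref{adj}) with $Mw$, $w\in D(A)$, turns $[\lambda,u]-N(\lambda,u)$ into $\Delta_\alpha[\lambda,u]-B(\lambda,u)$. Here, for $y\in L^2$, $\Delta y$ denotes the functional $w\mapsto(y,\Delta w)$. Expanding, we see that (\ref{adj}) is the equation
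\[
-\Delta_\alpha\lambda_t+\nu\Delta_\alpha A\lambda-u\cdot\nabla\lambda+\alpha^2\Delta(u\cdot\nabla\lambda-\lambda\cdot\nabla u)-(\nabla\lambda)^*\Delta_\alpha u+\alpha^2\lambda\cdot\nabla\Delta u=G
\]
in $L^2(D(A)')$, with $\Delta_\alpha\lambda(T)=\gamma_T(u(T)-u_T)$ in $V'$. The right side is $G=-\gamma_u\Delta A(u-u_d)$ for $J$ and $G=h(u)$ for $J_0$.

This is the adjoint system of \cite{MOV}, with two corrections. The term $\lambda\cdot\nabla u$ is printed there with a plus sign, although the computation in that paper gives a minus sign. Also, the right side printed there for $J_0$ differs from (\ref{h}) in its sign, in the factor $4$ and in the power of $|u-u_d|$.
\end{remark}

\section{Passage from the Navier-Stokes-$\alpha$ to the Navier-Stokes optimality system}
In this section $\J=J_0$. For $\alpha=0$, system (\ref{adj}) becomes the Navier-Stokes adjoint system
\begin{equation}\label{adj0}
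\left\{
\begin{array}{rcl}
-\lambda_t+\nu A\lambda-P\big(u\cdot\nabla\lambda+(\nabla\lambda)^*u\big)&=&Ph(u),\\
\lambda(T)&=&\gamma_T(u(T)-u_T).
\end{array}
\right.
\end{equation}
Let $u\in\W$. By a solution of (\ref{adj0}) we mean $\lambda\in L^2(V)$ satisfying the equation in $L^2(V')$. This makes sense because $u\in L^\infty(L^6)$ and $L^{3/2}\subset V'$, and it implies $\lambda\in C([0,T];H)$. The energy estimate (\ref{lin2}) is valid in this class, so there is at most one solution.

The first result is the convergence theorem of \cite[Section 5]{MOV}, which corresponds to a constant sequence $u_n$.

\begin{theorem}\label{adjlimit}
Let $\alpha_n\to0^+$ and $u_n\rightharpoonup u$ in $\W$. Let $\lambda_n$ solve (\ref{adj}) for $\alpha_n$ and $u_n$. Then $\lambda_n$ is bounded in $L^\infty(H)\cap L^2(V)$, $\alpha_n\lambda_n$ is bounded in $\W$, and
\[
\lambda_n\to\lambda\quad\mbox{weakly in }L^2(V)\mbox{ and strongly in }L^2(H),
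\]
where $\lambda$ is the solution of (\ref{adj0}). The sequence converges weakly in $\W$ if and only if $\gamma_Tu_T\in V$.
\end{theorem}
\begin{proof}
The sources $R_{\alpha_n}h(u_n)$ are bounded in $L^2(H)$. By (\ref{M}), $\|\lambda_n(T)\|$ and $\alpha_n\|\nabla\lambda_n(T)\|$ are bounded. Since (\ref{est}) is uniform in $\alpha$, Lemma \ref{linear} gives the two bounds. By (\ref{adj}) and (\ref{est}), $\partial_t\lambda_n$ is bounded in $L^1(V')$. Hence a subsequence converges to some $\lambda$ weakly in $L^2(V)$, strongly in $L^2(H)$, and in $H$ for almost every $t$.

Test (\ref{adj}) with $e_j$ and integrate over $(t,T)$. With $c_n=(1+\alpha_n^2\mu_j)^{-1}\to1$, formula (\ref{modes}) gives
\begin{multline*}
(\lambda_n(t),e_j)+\int_t^T\Big\{\nu\mu_j(\lambda_n,e_j)+([\lambda_n,u_n],e_j)-c_n(M_{\alpha_n}u_n,[e_j,\lambda_n])\Big\}\,ds\\
=c_n\int_t^T(h(u_n),e_j)\,ds+c_n\gamma_T(u_n(T)-u_T,e_j).
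\end{multline*}
We have $u_n\to u$ in $L^2(V)$ and $M_{\alpha_n}u_n\to u$ in $L^2(H)$. Thus each bilinear term pairs a strongly convergent factor with $\lambda_n\rightharpoonup\lambda$ in $L^2(V)$, and passes to the limit. Being bounded in $L^\infty(V)$, the $u_n$ also converge in $L^8(L^4)$, so $h(u_n)\to h(u)$ in $L^{8/7}(L^{4/3})$ by H\"older's inequality. Finally, $u_n(T)\rightharpoonup u(T)$ in $V$. The limit identity, valid for all $j$, is the integrated form of (\ref{adj0}). By uniqueness, the whole sequence converges.

If $\gamma_Tu_T\in V$, then $\lambda_n(T)$ is bounded in $V$, because $R$ is a contraction on $V$. So $\lambda_n$ is bounded in $\W$ by (\ref{lin1}), and it converges weakly there. Conversely, if $\lambda\in\W$, then $\gamma_Tu_T=\gamma_Tu(T)-\lambda(T)\in V$.
\end{proof}

It remains to let the optimal states vary with $\alpha$, a step not carried out in \cite{MOV}. For this purpose only, we use the Stokes resolvent estimate in $L^4$, valid in bounded $C^{1,1}$ domains \cite{FS} (see \cite{GS} for $C^1$ domains):
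\begin{equation}\label{res}
\|(I+\alpha^2A)^{-1}v\|_{L^4}\le C\|v\|_{L^4}\qquad\forall v\in H\cap L^4,\ \alpha>0.
\end{equation}

\begin{lemma}\label{serrin}
Let $\alpha>0$ and let $u\in\W$ solve (\ref{state}). Then $\|u\|_\W$ is bounded in terms of $\Omega$, $\nu$ and upper bounds for $\|\nabla u_0\|$, $\|f\|_{L^2(Q)}$ and $\|u\|_{L^8(L^4)}$, independently of $\alpha$.
\end{lemma}
\begin{proof}
Put $w=RAu$ and $y=\alpha^2w=u-Ru$. Then $Mw=Au$, and (\ref{split}) gives
\[
(N(u,u),Au)=(u\cdot\nabla u+(\nabla u)^*u,w)+(Au,[y,u]).
\]
Expansion in $\{e_j\}$ shows that $\|w\|\le\|Au\|$, $\|\nabla y\|\le\|\nabla u\|$ and $\|Ay\|\le\|Au\|$. By (\ref{res}), $\|y\|_{L^4}\le C\|u\|_{L^4}$. Applying $\|\nabla v\|_{L^4}\le C\|\nabla v\|^{1/4}\|Av\|^{3/4}$ to $u$ and $y$, we get
\[
|(N(u,u),Au)|\le C\|u\|_{L^4}\|\nabla u\|^{1/4}\|Au\|^{7/4}.
\]
Testing (\ref{state}) with $Au$ and using Young's inequality, we obtain
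\[
\tfrac{d}{dt}\|\nabla u\|^2+\nu\|Au\|^2\le C\|u\|_{L^4}^8\|\nabla u\|^2+C\|f\|^2.
\]
We conclude by Gronwall's lemma, using (\ref{state}) and (\ref{est}) to bound $u_t$.
\end{proof}

\begin{theorem}\label{syslimit}
Let $\alpha_n\to0^+$, and let $(u_n,f_n)$ be local optimal solutions of (\ref{P}) for $J_0$ and $\alpha_n$, with adjoint states $\lambda_n$. Assume that $(u_n,f_n)$ is bounded in $L^8(L^4)\times L^2(Q)$. Then, along a subsequence, $(u_n,f_n)\rightharpoonup(\hat u,\hat f)$ in $\W\times L^2(Q)$ and $\lambda_n\to\lambda$ as in Theorem \ref{adjlimit}. The limit solves the Navier-Stokes optimality system: $\hat f\in\U$, $\hat u$ solves (\ref{state}) with $\alpha=0$ and force $\hat f$, $\lambda$ solves (\ref{adj0}) with $u=\hat u$, and (\ref{vi}) holds.
\end{theorem}
\begin{proof}
Lemma \ref{serrin} provides the weakly convergent subsequence, and $\hat f\in\U$ because $\U$ is weakly closed. Lemma \ref{weak} gives the state equation, and Theorem \ref{adjlimit} gives the adjoint equation. Inequality (\ref{vi}) passes to the limit because $\lambda_n\to\lambda$ strongly in $L^2(Q)$ and $\|\hat f\|_{L^2(Q)}\le\liminf\|f_n\|_{L^2(Q)}$.
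\end{proof}

We close with a complement, not needed above, which verifies the boundedness hypothesis for global optima. Let $\mathcal{S}_0$ be the set of pairs in $\W\times\U$ that solve (\ref{state}) with $\alpha=0$.

\begin{corollary}
Assume that $\mathcal{S}_0\ne\emptyset$, that $\gamma_u>0$, and that $\gamma_f>0$ or $\U$ is bounded. If the pairs $(u_n,f_n)$ are global optimal solutions for $J_0$ and $\alpha_n\to0^+$, then Theorem \ref{syslimit} applies, and $(\hat u,\hat f)$ minimizes $J_0$ on $\mathcal{S}_0$.
\end{corollary}
\begin{proof}
Let $(v,f)\in\mathcal{S}_0$, and let $v+w$ be the NS-$\alpha$ state of the same control $f$. Then $w(0)=0$ and
\[
w_t+\nu Aw+N_\alpha(v+w,w)+N_\alpha(w,v)=r_\alpha:=(R_\alpha-P)f+N_0(v,v)-N_\alpha(v,v).
\]
By (\ref{split}), (\ref{prod}) and (\ref{M}), $\|N_\alpha(v,v)-R_\alpha N_0(v,v)\|\le C\alpha\|Av\|^2$. Also $R_\alpha\to P$ strongly. So $r_\alpha(t)\to0$ in $H$ for almost every $t$. By (\ref{est}) and dominated convergence, $r_\alpha\to0$ in $L^2(H)$.

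On any interval $(0,\tau)$ with $\int_0^\tau\|Aw\|^2dt\le1$, Lemma \ref{linear} bounds the $\W$ norm of $w$ by $C_\kappa\|r_\alpha\|_{L^2(H)}$, with $\kappa$ independent of $\alpha$ and $\tau$. For small $\alpha$ this bound is less than $1$, so the integral never reaches $1$ and we may take $\tau=T$. Hence $w\to0$ in $\W$, and global optimality gives
\[
\limsup_{n\to\infty} J_0(u_n,f_n)\le J_0(v,f).
\]
This yields the bound required in Theorem \ref{syslimit}. By lower semicontinuity, it also yields $J_0(\hat u,\hat f)\le J_0(v,f)$.
\end{proof}

\end{document}
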